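\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Second-order universality]{Second-order universality for networks of Hopfield-like neurons: total variation and fluctuations}
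\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much a network of $N$ Hopfield-like neurons remembers of the distribution of its synaptic weights. The activation is bounded and measurable, the noise is additive and nondegenerate, and the time interval is finite but arbitrary. The weights are independent copies of $J/N+\xi/\sqrt N$, with $\xi$ centred. The mean-field limit depends on $\xi$ only through its variance, and we determine the next order. If $\xi$ has a finite fourth moment, the total variation distance between the annealed law of the \emph{whole} network and that of the network with Gaussian weights has an explicit limit. This limit is zero exactly when $\E\xi^3=0$ or the three-point function of the mean-field activity vanishes. If $\xi$ has a finite third moment, averages of bounded observables satisfy an annealed and a quenched central limit theorem, with universal variances and a mean proportional to $\E\xi^3$. Neither moment exponent can be lowered. The results extend to symmetrically diluted weights with mean degree at least of order $\sqrt N$.
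\end{abstract}

\maketitle

\noindent\textit{MSC2020 classification: 60F05, 60K35, 60G35, 92B20}

\tableofcontents

\section{Introduction}

This article concerns the dependence of a large network of Hopfield neurons \cite{Hop} on the distribution of its weights. Sompolinsky, Crisanti and Sommers \cite{SCS} predicted that, for independent weights with variance of order $1/N$, a neuron sees the others as a Gaussian input with a self-consistent covariance.

Ben Arous and Guionnet \cite{BG,G97} proved a result of this kind for soft spins with centred Gaussian couplings, by means of large deviations. Their method was carried over to neurons by Moynot and Samuelides \cite{MS} in discrete time and by Cabana and Touboul \cite{CT} in continuous time.

Dembo, Lubetzky and Zeitouni \cite{DLZ} then showed that the limit of the spin model is the same for all couplings with exponential tails and the same first two moments. Faugeras and Tanr\'e \cite{FT} described the limit dynamics for weights with nonzero mean, expressed the effective input in terms of a Brownian motion, and appealed to \cite{DLZ} for its universality.

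Two recent papers make universality quantitative. Arnese and Hu \cite{AH} obtain Wasserstein bounds of order $\sqrt{k/N}$ for $k$ spins with sub-Gaussian couplings. Touboul \cite{Tou} treats nonlinear interactions with sub-Gaussian couplings, at a logarithmic rate. These are upper bounds. They do not say whether the law of the weights leaves a trace at the scale $N^{-1/2}$, or whether it can be detected by observing all the neurons.

We answer both questions, for bounded activations and nondegenerate noise. For a fixed weight distribution with a finite fourth moment, the only further feature that survives in the annealed law of the $N$ trajectories is the third moment. We compute its effect on the total variation distance to the Gaussian network. We also prove a central limit theorem, for which a finite third moment suffices. For the spin model with centred Gaussian couplings, fluctuations were to our knowledge already considered by Guionnet \cite{G95}, and we claim no priority in that case.

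Our starting point is that of Arnese and Hu \cite{AH}: the annealed drift is a conditional expectation of the weights given the trajectories, and it can be compared with the Gaussian one by an approximate integration by parts. We push this comparison to the next order with the cumulant expansion of \cite{Bar,LP}, and we identify the conditional moments that appear. An entropy bound, obtained by the strategy of Jabin and Wang \cite{JW}, lets us compute the remaining terms as if the neurons were independent. The limiting variance has the form found for weakly interacting particles in \cite{Szn,ST}. The use of replicas for quenched statements comes from \cite{BG,G97}.

Section~\ref{s:models} introduces the models. Section~\ref{s:results} recalls the earlier results and states ours. The expansion of the annealed drift is proved in Section~\ref{s:nongauss}. It is applied to total variation in Section~\ref{s:tv} and to fluctuations in Section~\ref{s:clt}. Section~\ref{s:f1} treats a constant activation, which shows that the moment exponents are optimal.

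\section{The models}\label{s:models}

\subsection{Single neuron}

The state of a neuron lies in an open set $\cD\subset\R^\ell$. The case of interest is $\ell=1$, but larger $\ell$ is needed for replicas. An isolated neuron obeys
\begin{equation}\label{e:single}
dY_t=g(Y_t)\,dt+\lambda\,dB_t,\qquad Y_0\sim\mu_0,
\end{equation}
where $B$ is a Brownian motion in $\R^\ell$, and its activity is $f(Y_t)$. We fix $T>0$ and assume throughout:

\medskip
\noindent\textbf{(A)} $\lambda\ne0$; the map $g:\cD\to\R^\ell$ is locally Lipschitz; almost surely the solution of \eqref{e:single} neither explodes nor leaves $\cD$; the map $f:\cD\to\R^\ell$ is bounded and Borel.
\medskip

This covers both models of \cite{FT}. In the \emph{H-model}, $\cD=\R$, $g$ is linear and $f$ is a sigmoid. In the \emph{S-model}, $\cD$ is a bounded interval, $g$ derives from a confining potential and $f(x)=x$. Step activations are also allowed.

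Dividing the state by $\lambda$ replaces $f$ by $f(\lambda\,\cdot)/\lambda$, does the same to $g$, and leaves the weights below unchanged. We therefore take $\lambda=1$. We write $\cC=C([0,T];\cD)$, $P$ for the law of \eqref{e:single}, and $F_t(x)=f(x_t)$ for $x\in\cC$.

\subsection{Network of neurons}

Fix $J\in\R$ and $\sigma>0$. The network is
\begin{equation}\label{e:net}
dX^i_t=\Big(g(X^i_t)+\sum_{j=1}^N\Big(\frac JN+w_{ij}\Big)f(X^j_t)\Big)dt+dB^i_t,\qquad X_0\sim\mu_0^{\otimes N}.
\end{equation}
The $w_{ij}$ are independent copies of a real variable $w$, whose law may depend on $N$. The weights, the initial conditions and the Brownian motions are independent. For given weights the interaction is bounded. By Girsanov's theorem and pathwise uniqueness, \eqref{e:net} then has a unique solution, whose law is equivalent to $P^{\otimes N}$. The average of this law over the weights is the \emph{annealed law} $Q^N$. We write $Q^N_G$ for the annealed law when $w\sim\cN(0,\sigma^2/N)$.

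We use two hypotheses on the weights.

\medskip
\noindent\textbf{(W)} $N^{3/2}\,\E[|w|^5\wedge1]\to0$, and there are real numbers $c_1,\dots,c_4$ such that
\[
N^{3/2}\Big(\E\big[w^k\mathbf 1_{|w|\le1}\big]-\frac{\sigma^2}{N}\mathbf 1_{k=2}\Big)\longrightarrow c_k,\qquad k=1,\dots,4.
\]
\textbf{(W+)} Condition (W) holds and $N^2\,\PP(|w|>1)\to0$.

\begin{remark}\label{r:fixed}
Let $w=\xi/\sqrt N$, where $\xi$ has a fixed law with mean $0$ and variance $\sigma^2$. If $\E|\xi|^3<\infty$, then (W) holds with $c=(0,0,\E\xi^3,0)$. Indeed, every error term is at most $\E[|\xi|^3(|\xi|N^{-1/2}\wedge1)]$, which tends to $0$. If $\E\xi^4<\infty$, then (W+) holds, because $N^2\PP(|w|>1)\le\E[\xi^4\mathbf 1_{|\xi|>\sqrt N}]$.
\end{remark}

\subsection{Statement of the problem}

Let $Q$ be the mean-field law, recalled below, and let $L^2_0(Q)$ be the space of centred functions in $L^2(Q)$. We seek the limits of
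\[
\|Q^N-Q^N_G\|_{\TV}\qquad\text{and}\qquad
\eta_N(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\varphi(X^i),\quad\varphi\in L^2_0(Q).
\]
The total variation distance is the supremum of the difference of probabilities over all events, so it lies in $[0,1]$.

\section{Results}\label{s:results}

\subsection{The result of Faugeras and Tanr\'e \cite{FT}}

Given a probability measure $Q$ on $\cC$, set
\[
m(t)=\E_Q[F_t],\qquad K(t,s)=\sigma^2\,\E_Q[F_tF_s^{\top}].
\]
Let $(\cdot,\cdot)_t$ and $\|\cdot\|_t$ be the scalar product and norm of $L^2([0,t];\R^\ell)$. On this space $K$ defines a nonnegative operator, so $S_t=(\Id+K)^{-1}$ is a contraction. The operator $\Id-S_t=KS_t$ has the kernel
\begin{equation}\label{e:Ktilde}
\tilde K^t(u,s)=K(u,s)-\int_0^tK(u,v)\,\big(S_tK(\cdot,s)\big)(v)\,dv,
\end{equation}
which is bounded uniformly in $u,s\le t\le T$. We use this kernel to define $(S_t\phi)(u)$ at every point $u\le t$.

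The mean-field law of \cite{FT} is the law $Q$ of the solution of
\begin{equation}\label{e:mf}
\begin{cases}
X_t=X_0+\displaystyle\int_0^t\big(g(X_s)+Jm(s)\big)\,ds+Z_t,\qquad X_0\sim\mu_0,\\[2mm]
Z_t=W_t+\displaystyle\int_0^t\!\int_0^s\tilde K^s(s,u)\,dZ_u\,ds,
\end{cases}
\end{equation}
where $W$ is a Brownian motion independent of $X_0$, and $m$ and $K$ are computed from $Q$ itself. For $J=0$ in the S-model this system goes back to \cite{BG}. Lemma~\ref{l:Q} verifies that $Q$ exists and is unique under (A). The two lines of \eqref{e:mf} define $Z=Z(x)$ and $W=W(x)$ as functionals of the path $x$.

\subsection{The results of \cite{DLZ}, \cite{AH} and \cite{Tou}}

In \cite{DLZ} the empirical measure of the S-model with $J=0$ is shown to converge almost surely to $Q$, for independent couplings with a uniform exponential moment. For the same model with i.i.d.\ sub-Gaussian couplings, \cite[Theorem 1.8]{AH} compares the annealed law of $k$ spins with its Gaussian counterpart: their squared Wasserstein distance, for the $L^2$ metric on paths, is at most $Ck/N$. For $k=N$ this bound is a constant. The same paper proves quenched estimates when the couplings satisfy a transport inequality. Finally, \cite[Theorem 4.1]{Tou} gives annealed convergence at rate $1/\log N$ for Lipschitz $g$, bounded Lipschitz $f$ and sub-Gaussian couplings.

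\subsection{Statement of the results}

For a bounded function $\phi:[0,T]\to\R^\ell$, put
\[
\check\phi_t=(S_t\phi)(t)=\phi_t-\int_0^t\tilde K^t(t,s)\phi_s\,ds .
\]
For two independent paths $x,y$ of law $Q$, put
\[
b_t(x,y)=\int_0^t\check F_s(y)\cdot dW_s(x),\qquad q_t(y)=\int_0^t|\check F_s(y)|^2ds.
\]
The Hermite polynomials $H_k$ are normalised by $e^{zb-z^2q/2}=\sum_{k\ge0}z^kH_k(b,q)$. For $k\ge1$, define
\[
\mathsf H_k(x,y)=H_k\big(b_T(x,y),q_T(y)\big),\qquad \Theta_k(x)=\int\mathsf H_k(x,y)\,Q(dy).
\]
We shall see in Lemma~\ref{l:ops} that the $\Theta_k$ are orthogonal in $L^2_0(Q)$, and that their norms $s_k$ are given by
\begin{equation}\label{e:sk}
s_k^2=\frac1{k!}\iint\big(F(y),S_TF(y')\big)_T^{\,k}\;Q(dy)\,Q(dy').
\end{equation}

We write $\mathsf P_N\triangleleft\mathsf P_N'$, and say that $\mathsf P_N$ is contiguous to $\mathsf P'_N$, if $\mathsf P_N'(E_N)\to0$ implies $\mathsf P_N(E_N)\to0$.

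\begin{theorem}\label{t:tv}
Assume (A). Let $Q^N$ and $Q'^N$ be the annealed laws for two families of weights that satisfy (W+), with the same $J$ and $\sigma$ and with constants $(c_k)$ and $(c'_k)$. Then
\[
\lim_{N\to\infty}\|Q^N-Q'^N\|_{\TV}=2\Phi(s/2)-1,\qquad s=\Big(\sum_{k=1}^4(c_k-c_k')^2s_k^2\Big)^{1/2},
\]
where $\Phi$ is the standard normal distribution function. Moreover, $Q^N$ and $Q^{\otimes N}$ are mutually contiguous.
\end{theorem}

The response of the network to a fluctuation of its empirical measure is described by the following operator on $L^2_0(Q)$:
\[
(\cA\psi)(y)=\int\psi(x)\Big[J\big(\mathsf H_1(x,y)-\Theta_1(x)\big)+\sigma^2\big(\mathsf H_2(x,y)-\Theta_2(x)\big)\Big]Q(dx).
\]
By Lemma~\ref{l:ops}, $\Id-\cA$ has a bounded inverse for all $T$, $J$ and $\sigma$.

\begin{theorem}\label{t:clt}
Assume (A) and (W), and let $\varphi\in L^2_0(Q)$. Suppose that $\varphi$ is bounded or that (W+) holds. Set
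\[
\psi=(\Id-\cA)^{-1}\varphi,\qquad \mathsf m=\sum_{k=1}^4c_k\,\E_Q[\psi\,\Theta_k],\qquad \mathsf v=\E_Q[\psi^2].
\]
\begin{enumerate}
\item[(i)] Under $Q^N$, $\eta_N(\varphi)$ converges in law to $\cN(\mathsf m,\mathsf v)$.
\item[(ii)] The conditional law of $\eta_N(\varphi)$ given the weights converges in distribution, as a random probability measure, to
\[
\cN\big(\mathsf m+\sqrt{\mathsf v'}\,\chi,\ \mathsf v-\mathsf v'\big),\qquad\chi\sim\cN(0,1).
\]
The number $\mathsf v'\in[0,\mathsf v]$ is given by \eqref{e:vprime}.
\end{enumerate}
Both $\mathsf v$ and $\mathsf v'$ depend on the weights only through $J$ and $\sigma$.
\end{theorem}

By linearity, (i) gives joint convergence for finitely many observables. It also implies that the empirical measure converges in probability to the law \eqref{e:mf}. We do not address almost sure convergence.

\begin{corollary}\label{c:main}
Assume (A) with $\ell=1$, and let $w=\xi/\sqrt N$ as in Remark~\ref{r:fixed}. Consider the condition
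\begin{equation}\label{e:cond}
\E\xi^3=0\qquad\text{or}\qquad\E_Q[f(X_t)f(X_s)f(X_u)]=0\ \text{ for a.e. }(t,s,u)\in[0,T]^3.
\end{equation}
\begin{enumerate}
\item[(i)] If $\E\xi^4<\infty$, then $\|Q^N-Q^N_G\|_{\TV}\to2\Phi(s_3|\E\xi^3|/2)-1$. This limit is zero if and only if \eqref{e:cond} holds.
\item[(ii)] If $\E|\xi|^3<\infty$, then Theorem~\ref{t:clt} holds for bounded $\varphi$, with $\mathsf m=\E\xi^3\;\E_Q[\psi\Theta_3]$. The limits agree with those of the Gaussian network for all bounded $\varphi$ if and only if \eqref{e:cond} holds.
\end{enumerate}
\end{corollary}

Proposition~\ref{p:sharp} shows that the exponents $4$ and $3$ cannot be replaced by smaller ones.

\begin{remark}
Here are three examples with $\ell=1$.

(a) The simulations of \cite{FT} use a positive sigmoid and rescaled Bernoulli weights of parameter $p$, for which $\E\xi^3=\sigma^3(1-2p)/\sqrt{p(1-p)}$. The annealed law of this network merges with the Gaussian one if and only if $p=1/2$.

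(b) Suppose that $\cD$ and $\mu_0$ are symmetric and that $f$ and $g$ are odd, as in the symmetric S-model or for $f=\tanh$. Then $Q$ is symmetric by uniqueness, so \eqref{e:cond} holds. Universality in total variation then holds for every $\xi$ with a finite fourth moment.

(c) Let $w=\pm\sigma/\sqrt{d_N}$ with probability $d_N/(2N)$ each, and $w=0$ otherwise. If $\sqrt N/d_N\to a\in[0,\infty)$, then (W+) holds with $c=(0,0,0,a\sigma^4)$. Hence $\|Q^N-Q_G^N\|_{\TV}\to2\Phi(a\sigma^4s_4/2)-1$. Unless the mean-field activity is zero, dilution becomes visible at mean degree of order $\sqrt N$.
\end{remark}

\section{Non-Gaussian weights}\label{s:nongauss}

Large weights will be handled by conditioning on the rows that contain them. In this section we therefore work in the following setting.

\medskip
\noindent\textbf{(R)} A deterministic set $\cI\subset\{1,\dots,N\}$ satisfies $N-|\cI|=o(\sqrt N)$. The $w_{ij}$ with $i\in\cI$ and $j\le N$ are independent copies of a variable $w$ that satisfies (W) and $|w|\le1$. The other rows are deterministic and arbitrary.
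\medskip

We write $\PP$ for the joint law of weights and trajectories, and we keep the notation $Q^N$ for the law of the trajectories. Their completed filtration is $(\cF_t)$. Let $F^j=F(X^j)$, $Z^i=Z(X^i)$ and $W^i=W(X^i)$. Equation \eqref{e:net} reads
\begin{equation}\label{e:h}
dZ^i_t=h^i_t\,dt+dB^i_t,\qquad h^i_t=\frac JN\sum_j\big(F^j_t-m(t)\big)+\sum_jw_{ij}F^j_t .
\end{equation}

Let $\bar Q^N$ be the law of the system in which the neurons of $\cI$ are independent solutions of \eqref{e:mf}, while the others still obey \eqref{e:net} with their own Brownian motions. Under $\bar Q^N$, the $W^i$ with $i\in\cI$ are independent $(\cF_t)$-Brownian motions. If $\cI$ contains all neurons, then $\bar Q^N=Q^{\otimes N}$.

The laws $Q^N$ and $\bar Q^N$ are both equivalent to $P^{\otimes N}$. In the filtration $(\cF_t)$, the neurons outside $\cI$ have the same drift under both. For $i\in\cI$ the drifts differ by
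\[
\Delta^i_t=\E[h^i_t\mid\cF_t]-\int_0^t\tilde K^t(t,s)\,dZ^i_s .
\]
We use the innovation theorem and the associated density formula \cite[Chapter 7]{LS}. They say that the processes $\widehat W^i=W^i-\int_0^\cdot\Delta^i_sds$, $i\in\cI$, are independent $(\cF_t)$-Brownian motions under $Q^N$, and that
\begin{equation}\label{e:density}
\log\frac{dQ^N}{d\bar Q^N}\Big|_{\cF_t}=\sum_{i\in\cI}\Big(\int_0^t\Delta^i_s\cdot d\widehat W^i_s+\frac12\int_0^t|\Delta^i_s|^2ds\Big).
\end{equation}

Consider a family of functions of the trajectories, $(\zeta^i_t)$ or $(\zeta^{ij}_t)$, with $i\in\cI$, $j\le N$ and $t\le T$. We write $\zeta=O_*(1)$ if, for every $r\ge1$, the average of $\int_0^T|\zeta_t|^rdt$ over the indices is bounded in $Q^N$-probability. We write $\zeta=o_*(1)$ if all these averages tend to $0$ in $Q^N$-probability. Finally, set
\begin{align*}
\alpha_t(x,y)&=\check F_t(y)\big(J+\sigma^2b_t(x,y)\big)-\int\check F_t(y')\big(J+\sigma^2b_t(x,y')\big)Q(dy'),\\
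\theta_t(x)&=\sum_{k=1}^4c_k\int\check F_t(y)\,H_{k-1}\big(b_t(x,y),q_t(y)\big)\,Q(dy).
\end{align*}

Both theorems rest on the next proposition, in which $\Ent$ denotes relative entropy.

\begin{proposition}\label{p:main}
Assume (A) and (R).
\begin{enumerate}
\item[(a)] $\sup_N\Ent(Q^N\,|\,\bar Q^N)<\infty$.
\item[(b)] $\displaystyle\sqrt N\,\Delta^i_t=\frac1{\sqrt N}\sum_{j\in\cI\setminus\{i\}}\alpha_t(X^i,X^j)+\theta_t(X^i)+o_*(1)$.
\item[(c)] Suppose that $\cI=\{1,\dots,N\}$, and let $\Delta^{G,i}$ be the functional $\Delta^i$ associated with Gaussian weights. Then
\[
\sqrt N\big(\Delta^i_t-\Delta^{G,i}_t\big)=\theta_t(X^i)+o_*(1),\qquad
\sup_N\E_{Q^{\otimes N}}\sum_i\int_0^T|\Delta_t^{G,i}|^2dt<\infty .
\]
\end{enumerate}
\end{proposition}

The proof needs some facts about $Q$, about the conditional law of the weights, and about independent neurons. Below, constants $C$ do not depend on $N$, on the neuron indices, on the times, or on the rows outside $\cI$.

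\subsection{Covariance operators and the mean-field law}

The first lemma is classical linear filtering. The Volterra inversion it uses is the one of \cite[Section 4.2]{FT}.

\begin{lemma}\label{l:filter}
Let $K$ be built from any probability measure on $\cC$. Let $Z=B+\int_0^\cdot G_sds$, where $B$ is a Brownian motion and $G$ is an independent centred Gaussian process with covariance $K$. Then the process $W$ defined by the second line of \eqref{e:mf} is a Brownian motion with the same filtration as $Z$. For bounded deterministic $\phi$ and $\phi'$,
\begin{equation}\label{e:iso}
\int_0^tS_t\phi\cdot dZ=\int_0^t\check\phi\cdot dW,\qquad(\phi,S_t\phi')_t=(\check\phi,\check\phi')_t .
\end{equation}
\end{lemma}

\begin{proof}
The Wiener integrals of $Z$ on $[0,t]$ have covariance operator $\Id+K$, and the covariance of $G_t$ with $\int_0^t\phi\cdot dZ$ is $(K\phi)(t)$. Hence $\E[G_t\mid Z_s,\,s\le t]=\int_0^t\tilde K^t(t,s)dZ_s$. Thus $W$ is the innovation process of $Z$, and so is a Brownian motion.

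The map $\phi\mapsto\check\phi$ is the identity minus a Volterra operator with bounded kernel, so it is invertible on $L^2([0,t];\R^\ell)$. Let $\psi\mapsto\psi^*$ be its adjoint. By the stochastic Fubini theorem, $\int_0^t\psi\cdot dW=\int_0^t\psi^*\cdot dZ$. Therefore $W$ and $Z$ span the same Gaussian space up to time $t$. The covariance of $\int_0^tS_t\phi\cdot dZ$ with $\int_0^t\psi\cdot dW$ is $(\phi,\psi^*)_t=(\check\phi,\psi)_t$. This proves the first identity, and the second follows by taking covariances.
\end{proof}

\begin{lemma}\label{l:Q}
Under (A), exactly one law $Q$ satisfies \eqref{e:mf}. It is equivalent to $P$, and under $Q$ the completed filtration of $X$ is generated by $X_0$ and $W$.
\end{lemma}

\begin{proof}
For a law $\nu$ on $\cC$, let $\Gamma\nu$ be the law of the solution of \eqref{e:mf} with coefficients $m_\nu$ and $K_\nu$ computed from $\nu$. By the proof of Lemma~\ref{l:filter}, $W$ determines $Z$, and we may take $Z=B+\int G$. Conditionally on $G$, Girsanov's theorem shows that the solution exists and that its law is equivalent to $P$. Since \eqref{e:single} has a strong solution, the statement about filtrations follows from Lemma~\ref{l:filter}.

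Under $\Gamma\nu$, the process $Y=X-X_0-\int g(X)$ has, in the filtration of $X$, the drift
\[
Jm_\nu(t)+\int_0^t\tilde K^t_\nu(t,s)\big(dY_s-Jm_\nu(s)ds\big).
\]
Let $\delta_t(\nu,\nu')$ be the total variation distance between the restrictions of $\nu$ and $\nu'$ to $[0,t]$. Up to time $t$, the functions $m_\nu-m_{\nu'}$ and $K_\nu-K_{\nu'}$ are bounded by $C\delta_t$. By \eqref{e:Ktilde} and the resolvent identity, so is $\tilde K^t_\nu-\tilde K^t_{\nu'}$. The two drifts thus differ by at most $C\delta_t$ in $L^2(\Gamma\nu)$. Girsanov's formula and Pinsker's inequality give
\[
\delta_t(\Gamma\nu,\Gamma\nu')^2\le C\int_0^t\delta_s(\nu,\nu')^2ds .
\]
A power of $\Gamma$ is therefore a contraction in total variation.
\end{proof}

\begin{lemma}\label{l:ops}
The $\Theta_k$ are orthogonal, with norms given by \eqref{e:sk}, and $s_k=0$ if and only if $\E_Q[F^{\otimes k}]=0$ almost everywhere on $[0,T]^k$. We have
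\begin{equation}\label{e:theta}
\int_0^T\theta_t\cdot dW_t=\sum_{k=1}^4c_k\Theta_k,\qquad\E_Q\int_0^T|\theta_t|^2dt=\sum_{k=1}^4c_k^2s_k^2 .
\end{equation}
The kernel of $\cA$ is $\int_0^T\alpha_t(x,y)\cdot dW_t(x)$, and $\Id-\cA$ has a bounded inverse on $L^2_0(Q)$.
\end{lemma}

\begin{proof}
For fixed $y,y'$, the variables $b_T(\cdot,y)$ and $b_T(\cdot,y')$ are jointly Gaussian. By \eqref{e:iso}, their covariance is $R=(F(y),S_TF(y'))_T$. The generating function then gives
\[
\E_Q[\mathsf H_k(\cdot,y)\mathsf H_n(\cdot,y')]=\mathbf 1_{k=n}R^k/k!.
\]
Integration in $y$ and $y'$ proves orthogonality and \eqref{e:sk}. Also, $k!\,s_k^2$ is the squared norm of $(S_T^{1/2})^{\otimes k}\E_Q[F^{\otimes k}]$, and $S_T$ is invertible. This proves the criterion for $s_k=0$.

It\^o's formula gives $dH_k(b_t,q_t)=H_{k-1}(b_t,q_t)\,\check F_t(y)\cdot dW_t(x)$. This yields \eqref{e:theta} and the formula for the kernel of $\cA$, which is square integrable. The adjoint of $\cA$ is
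\[
(\cA^*\varphi)(x)=\int_0^T\Big(\int\alpha_t(x,y)\varphi(y)Q(dy)\Big)\cdot dW_t(x).
\]
Let $n_t(\varphi)$ be the squared $L^2(Q)$ norm of the conditional expectation of $\varphi$ given the path up to time $t$. The function $\alpha_t(x,\cdot)$ depends only on that part of the path, and $\alpha_t$ is bounded in $L^2(Q\otimes Q)$. By the Cauchy--Schwarz inequality, $n_t(\cA^*\varphi)\le C\int_0^tn_s(\varphi)ds$. Hence $\|\cA^n\|^2\le(CT)^n/n!$, and the Neumann series converges.
\end{proof}

\subsection{The weights given the trajectories}\label{s:posterior}

Fix $i\in\cI$ and $t\le T$. Write $w_j=w_{ij}$ and $\langle\,\cdot\,\rangle=\E[\,\cdot\mid\cF_t]$. The Girsanov density of \eqref{e:h} is a product over the rows of the weight matrix. By Bayes' formula, the conditional law of the row $\mathbf w=(w_j)_j$ therefore has, with respect to its original law, a density proportional to
\[
L(\mathbf w)=\exp\big(\mathbf a\cdot\mathbf w-\tfrac12\,\mathbf w\cdot M\mathbf w\big),
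\]
where
\[
a_j=\int_0^tF^j_s\cdot\Big(dZ^i_s-\frac JN\sum_l(F^l_s-m(s))\,ds\Big),\qquad M_{jl}=(F^j,F^l)_t .
\]
Set
\begin{equation}\label{e:beta}
\beta_j=\partial_j\log L=\int_0^tF^j\cdot dZ^i-(F^j,h^i)_t=\int_0^tF^j\cdot dB^i,\qquad H^j_n=H_n(\beta_j,M_{jj}),
\end{equation}
with $H^j_{-1}=0$. Then
\[
\partial_j^nL=n!\,H^j_nL,\qquad\partial_lH^j_n=-M_{jl}H^j_{n-1}.
\]
The last expression for $\beta_j$ in \eqref{e:beta} is a martingale with bounded bracket. All exponential moments of $\beta_j$ under $\PP$ are thus uniformly bounded.

We write $O_L(\varepsilon)$ for a variable whose $L^r(\PP)$ norm is at most $C_r\varepsilon$ for every $r\ge1$. Let $\kappa_k$ be the cumulants of $w$. From (W) and the relations between moments and cumulants,
\begin{equation}\label{e:cumulants}
\kappa_k=\frac{\sigma^2}N\mathbf 1_{k=2}+\frac{c_k+o(1)}{N^{3/2}}\quad(k\le4),\qquad
\E|w|^3\le(\E w^2\,\E w^4)^{1/2}=O(N^{-5/4}).
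\end{equation}

\begin{lemma}\label{l:cum}
For fixed $p\ge1$ and $n\ge0$,
\begin{align}
\langle w_l\rangle&=\sum_{k=1}^p\kappa_k\langle H^l_{k-1}\rangle+O_L(\E|w|^{p+1}),\label{e:cum1}\\
\langle w_lH^j_n\rangle&=\frac{\sigma^2}N\big\langle\beta_lH^j_n-M_{jl}H^j_{n-1}\big\rangle+O_L(N^{-5/4}).\label{e:cum2}
\end{align}
\end{lemma}

\begin{proof}
For a smooth function $\Psi$, the cumulant expansion \cite{Bar,LP} states that
\begin{equation}\label{e:barbour}
\Big|\E[w\Psi(w)]-\sum_{k=1}^p\frac{\kappa_k}{(k-1)!}\E\Psi^{(k-1)}(w)\Big|\le C_p\,\E|w|^{p+1}\sup_{[-1,1]}|\Psi^{(p)}|.
\end{equation}
Indeed, the left side vanishes for polynomials of degree less than $p$. For the Taylor remainder at $0$, one uses $|\kappa_k|\le C_k\E|w|^k$ and H\"older's inequality.

Apply \eqref{e:barbour} to $\Psi=H^j_nL$ as a function of $w_l$, with the trajectories and the other weights fixed. When $w_l$ moves within $[-1,1]$, both $\beta_j$ and $\beta_l$ change by a bounded amount, and $L$ is multiplied by at most $e^{2|\beta_l|}$. Hence
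\[
\sup_{[-1,1]}|\Psi^{(p)}|\le C(1+|\beta_j|)^ne^{3|\beta_l|}L,
\]
where the right side may be evaluated at any $w_l\in[-1,1]$. We integrate over the whole row and divide by the integral of $L$. The resulting error is at most
\[
C\,\E|w|^{p+1}\big\langle(1+|\beta_j|)^ne^{3|\beta_l|}\big\rangle=O_L(\E|w|^{p+1}).
\]
The choice $n=0$ gives \eqref{e:cum1}. The choice $p=2$, together with \eqref{e:cumulants}, gives \eqref{e:cum2}.
\end{proof}

Introduce the empirical covariance, which is also a bounded nonnegative kernel:
\[
K^N(u,s)=\frac{\sigma^2}N\sum_jF^j_u(F^j_s)^\top,\qquad q^{N,j}_t=\big(F^j,(\Id+K^N)^{-1}F^j\big)_t .
\]
The next lemma says that the conditional moments of $\beta_j$ are asymptotically those of a Gaussian variable.

\begin{lemma}\label{l:hermite}
For each fixed $n$, $\langle H^j_n\rangle=H_n(\langle\beta_j\rangle,q^{N,j}_t)+O_L(N^{-1/4})$.
\end{lemma}

\begin{proof}
Let $\Cov$ denote covariance given $\cF_t$, and set $\gamma(u)=\sum_lF^l_u\Cov(w_l,H^j_n)$. By \eqref{e:beta}, $\Cov(\beta_l,H^j_n)=-(F^l,\gamma)_t$. Multiply \eqref{e:cum2} at order $0$ by $\langle H^j_n\rangle$ and subtract it from \eqref{e:cum2} at order $n$. This gives
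\[
\Cov(w_l,H^j_n)=-\frac{\sigma^2}N(F^l,\gamma)_t-\frac{\sigma^2}N(F^l,F^j)_t\langle H^j_{n-1}\rangle+O_L(N^{-5/4}).
\]
Multiplying by $F^l$ and summing over $l$, we obtain
\[
(\Id+K^N)\gamma=-\langle H^j_{n-1}\rangle K^NF^j+O_L(N^{-1/4})
\]
in the norm $\|\cdot\|_t$. Since $(\Id+K^N)^{-1}$ is a contraction,
\[
\Cov(\beta_j,H^j_n)=-(F^j,\gamma)_t=\big(M_{jj}-q^{N,j}_t\big)\langle H^j_{n-1}\rangle+O_L(N^{-1/4}).
\]
The recursion $(n+1)H_{n+1}(b,q)=bH_n(b,q)-qH_{n-1}(b,q)$ now yields
\[
(n+1)\langle H^j_{n+1}\rangle=\langle\beta_j\rangle\langle H^j_n\rangle-q^{N,j}_t\langle H^j_{n-1}\rangle+O_L(N^{-1/4}).
\]
Up to the error, this is the same recursion at the point $(\langle\beta_j\rangle,q^{N,j}_t)$. The lemma follows by induction and H\"older's inequality.
\end{proof}

\subsection{An exponential estimate for independent neurons}

For $i\in\cI$, $j\le N$ and $u\le t$, define
\begin{gather*}
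\bar h^i_t(u)=\sigma^2\int F_u(y)\,b_t(X^i,y)\,Q(dy),\qquad
b^{ij}_t=\int_0^tF^j\cdot dZ^i-(F^j,\bar h^i_t)_t,\\
U^{ij}_t(u)=J\big(F^j_u-m(u)\big)+\sigma^2F^j_u\,b^{ij}_t-\bar h^i_t(u),\qquad
U^i_t=\frac1{\sqrt N}\sum_{j=1}^NU^{ij}_t .
\end{gather*}
These are $\cF_t$-measurable. By \eqref{e:iso} and the stochastic Fubini theorem,
\begin{equation}\label{e:hbar}
\bar h^i_t(u)=\int_0^t\tilde K^t(u,s)\,dZ^i_s .
\end{equation}
Call $j$ \emph{exceptional} for $i$ if $j=i$ or $j\notin\cI$. There are $o(\sqrt N)$ such indices. For every other $j$, the paths $X^i$ and $X^j$ are independent under $\bar Q^N$, so \eqref{e:hbar} and \eqref{e:iso} give
\begin{equation}\label{e:bij}
b^{ij}_t=b_t(X^i,X^j),\qquad(S_tU^{ij}_t)(t)=\alpha_t(X^i,X^j).
\end{equation}
These identities also hold under $Q^N$, by equivalence of the two laws.

We use the Orlicz norm $\|Y\|_{\exp}=\inf\{a>0:\E_{\bar Q^N}e^{|Y|/a}\le2\}$.

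\begin{lemma}\label{l:exp}
All moments of $b^{ij}_t$, $U^{ij}_t(u)$ and $U^i_t(u)$ under $\bar Q^N$ are uniformly bounded, and
\[
\Big\|\frac1N\sum_{i\in\cI}|U^i_t(u)|^2\Big\|_{\exp}\le C .
\]
\end{lemma}

\begin{proof}
We work under $\bar Q^N$. There $dZ^i_s=dW^i_s+\bar h^i_s(s)ds$, and the $\bar h^i_t(u)$ are centred Gaussian vectors with bounded variance. Since $F^j$ is bounded and adapted, $|b^{ij}_t|^2$ and $|U^{ij}_t(u)|^2$ have bounded $\|\cdot\|_{\exp}$ norm for every $j$. The square of the contribution of the exceptional indices to $U^i_t(u)$ thus has norm $o(1)$. The other terms are i.i.d.\ and centred given $X^i$. The Marcinkiewicz--Zygmund inequality then bounds the moments of $U^i_t(u)$.

We turn to the last assertion. Hoeffding's inequality handles the terms $J(F^j_u-m(u))$. It remains to bound the norm of
\[
\Sigma=\sum_{i\in\cI}\Big|\frac1N\sum_{j\in\cI\setminus\{i\}}\int_0^tk^j_s\,dW^i_s\Big|^2,\qquad
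k^j_s=F^j_u(\check F^j_s)^\top-\E_Q[F_u\check F_s^\top].
\]
We use a standard decoupling argument \cite{dPG}. Let $E$ be a uniformly chosen subset of $\cI$. For $i\neq j$, the event $\{i\in E,\ j\notin E\}$ has probability $1/4$. By Jensen's inequality, $\Sigma$ is at most $16$ times the average over $E$ of
\[
\Sigma_E=\sum_{i\in E}\Big|\int_0^tk^E_s\,dW^i_s\Big|^2,\qquad k^E=\frac1N\sum_{j\in\cI\setminus E}k^j .
\]
Fix $E$ and condition on the neurons of $\cI\setminus E$. The integrals in $\Sigma_E$ are then independent centred Gaussian vectors. Their mean square is $\tau=\int_0^t|k^E_s|^2ds\le C$, where we use the Frobenius norm. For a small constant $\varepsilon>0$, it follows that $\E e^{\varepsilon\Sigma_E}\le\E e^{2\varepsilon N\tau}$.

Hoeffding's inequality gives $\|N|k^E_s|^2\|_{\exp}\le C$, and hence $\|N\tau\|_{\exp}\le C$. Thus $\|\Sigma_E\|_{\exp}\le C$ uniformly in $E$. The triangle inequality gives $\|\Sigma\|_{\exp}\le C$.
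\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

\subsubsection*{An equation for the drift}
For $u\le t$, let $D^i_t(u)=\langle h^i_u\rangle-\bar h^i_t(u)$. By \eqref{e:hbar} and \eqref{e:beta},
\begin{equation}\label{e:betahat}
D^i_t(t)=\Delta^i_t,\qquad\langle\beta_j\rangle=b^{ij}_t-(F^j,D^i_t)_t .
\end{equation}
Take conditional expectations in the formula \eqref{e:h} for $h^i_u$. Insert \eqref{e:cum1} with $p=4$, and then \eqref{e:cumulants} and \eqref{e:betahat}. At every point of $[0,t]$ we obtain
\begin{equation}\label{e:key}
(\Id+K^N)\sqrt N\,D^i_t=U^i_t+V^i_t+\rho^i_t,\qquad
V^i_t(u)=\sum_{k=1}^4\frac{c_k}N\sum_{j=1}^NF^j_u\langle H^j_{k-1}\rangle .
\end{equation}
Here $\sup_u|V^i_t(u)|=O_L(1)$. Also $\sup_u|\rho^i_t(u)|=O_L(\varepsilon_N)$ with $\varepsilon_N\to0$, because $N^{3/2}\E|w|^5\to0$.

Put $\tn{\phi}_t=|\phi(t)|+\|\phi\|_t$. Suppose that $\phi+K^N\phi=\phi'$. Then $\|\phi\|_t\le\|\phi'\|_t$ by positivity, and $|\phi(t)|\le|\phi'(t)|+C\|\phi\|_t$ because the kernel is bounded. Hence
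\begin{equation}\label{e:resolvent}
\tn{\phi}_t\le C\,\tn{(\Id+K^N)\phi}_t,
\end{equation}
and the same holds with $K$ in place of $K^N$.

\subsubsection*{Proof of (a)}
Let $\mathcal H_t$ be the relative entropy of $Q^N$ with respect to $\bar Q^N$ on $\cF_t$. For fixed $N$ the $h^i$ are bounded, so \eqref{e:density} gives
\[
\mathcal H_t=\frac12\sum_{i\in\cI}\E\int_0^t|\Delta^i_s|^2ds<\infty .
\]
For an $\cF_s$-measurable $Y\ge0$, the variational formula for entropy gives $\E_{Q^N}Y\le\|Y\|_{\exp}(\mathcal H_s+\log2)$. Combining this with \eqref{e:key}, \eqref{e:resolvent} and Lemma~\ref{l:exp}, we find
\[
\sum_{i\in\cI}\E|\Delta^i_s|^2\le C+\frac CN\sum_{i\in\cI}\E\,\tn{U^i_s}_s^2\le C(1+\mathcal H_s).
\]
Gronwall's lemma proves (a). In particular, for every event $E$,
\begin{equation}\label{e:contig}
Q^N(E)\,\log\frac1{\bar Q^N(E)}\le\mathcal H_T+\log 2\le C,
\end{equation}
and so $Q^N\triangleleft\bar Q^N$.

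\subsubsection*{Proof of (b)}
By \eqref{e:contig}, a family is $O_*(1)$ as soon as all its moments are uniformly bounded under \emph{either} $Q^N$ or $\bar Q^N$. Likewise, it is $o_*(1)$ if all its moments tend to $0$ uniformly under either law. Both classes are stable under sums, products and averaging over $j$, and $o_*(1)\,O_*(1)=o_*(1)$. Functions of $u\in[0,t]$ are measured in the norm $\tn{\cdot}_t$.

From \eqref{e:key}, \eqref{e:resolvent} and Lemma~\ref{l:exp}, we have $\sqrt ND^i_t=O_*(1)$. Under $\bar Q^N$, all moments of $K^N(u,s)-K(u,s)$ tend to $0$ uniformly. It follows that
\begin{equation}\label{e:three}
(K^N-K)\sqrt ND^i_t=o_*(1),\qquad\langle\beta_j\rangle-b^{ij}_t=o_*(1),\qquad q^{N,j}_t-q_t(X^j)=o_*(1).
\end{equation}
The second relation uses \eqref{e:betahat}. The third uses the resolvent identity and the formula $q_t(y)=(F(y),S_tF(y))_t$ from \eqref{e:iso}.

Since $b^{ij}_t=O_*(1)$ and $H_{k-1}$ is a polynomial, Lemma~\ref{l:hermite} and \eqref{e:three} give
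\[
\langle H^j_{k-1}\rangle=H_{k-1}\big(b^{ij}_t,q_t(X^j)\big)+o_*(1).
\]
We substitute this into $V^i_t$. The exceptional indices contribute $o_*(1)$. Under $\bar Q^N$ and given $X^i$, the other terms are i.i.d.\ by \eqref{e:bij}. Their average differs from its conditional mean by $O(N^{-1/2})$ in every $L^r(\bar Q^N)$. Therefore
\[
V^i_t=\bar V^i_t+o_*(1),\qquad
\bar V^i_t(u)=\sum_{k=1}^4c_k\int F_u(y)\,H_{k-1}\big(b_t(X^i,y),q_t(y)\big)\,Q(dy).
\]
The $o(\sqrt N)$ exceptional indices also contribute $o_*(1)$ to $U^i_t$. Equation \eqref{e:key} becomes
\[
(\Id+K)\sqrt ND^i_t=\frac1{\sqrt N}\sum_{j\in\cI\setminus\{i\}}U^{ij}_t+\bar V^i_t+o_*(1).
\]
Apply $S_t$ and evaluate at $u=t$. By \eqref{e:resolvent}, the error remains $o_*(1)$. Since $(S_t\bar V^i_t)(t)=\theta_t(X^i)$, the identity \eqref{e:bij} gives (b).

\subsubsection*{Proof of (c)}
For Gaussian weights, integration by parts gives $\langle w_j\rangle=\frac{\sigma^2}N\langle\beta_j\rangle$ exactly. In place of \eqref{e:key} we thus have
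\begin{equation}\label{e:keyG}
(\Id+K^N)\sqrt N\,D^{G,i}_t=U^i_t .
\end{equation}
This is an identity between functionals of the trajectories, so it holds under all the equivalent laws considered. With \eqref{e:resolvent} and Lemma~\ref{l:exp}, it gives the second assertion of (c) and shows that $\sqrt ND^{G,i}_t=O_*(1)$. Subtract \eqref{e:keyG} from \eqref{e:key} and argue as in (b). We get
\[
(\Id+K)\sqrt N\big(D^i_t-D^{G,i}_t\big)=\bar V^i_t+o_*(1),
\]
which proves the first assertion. \qed

\section{Universality in total variation}\label{s:tv}

\begin{proof}[Proof of Theorem~\ref{t:tv}]
Under (W+), conditioning all the $w_{ij}$ to lie in $[-1,1]$ changes $Q^N$ by $o(1)$ in total variation. The conditioned weights satisfy (W) with the same constants. We may therefore assume that both networks satisfy (R) with $\cI=\{1,\dots,N\}$.

We first compare $Q^N$ with $Q^N_G$. Formula \eqref{e:density} also holds for Gaussian weights, since their drifts are square integrable. Subtracting the two formulas gives
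\[
\Lambda_N:=\log\frac{dQ^N}{dQ^N_G}
=\sum_i\int_0^T(\Delta^i_t-\Delta^{G,i}_t)\cdot d\widehat W^i_t+\frac12\sum_i\int_0^T|\Delta^i_t-\Delta^{G,i}_t|^2dt .
\]
Under $Q^N$, the first sum is the terminal value of a continuous local martingale. By Proposition~\ref{p:main}(c), its bracket differs from $N^{-1}\sum_i\int_0^T|\theta_t(X^i)|^2dt$ by a term that tends to $0$ in probability. The law of large numbers under $Q^{\otimes N}$, together with \eqref{e:contig} and \eqref{e:theta}, shows that the bracket converges in $Q^N$-probability to $\bar s^2=\sum_kc_k^2s_k^2$. By the martingale central limit theorem, $\Lambda_N$ converges in law under $Q^N$ to $\Lambda\sim\cN(\bar s^2/2,\bar s^2)$.

Tightness of $\Lambda_N$ gives $Q^N\triangleleft Q^N_G$. Since $\E e^{-\Lambda}=1$, Le Cam's first lemma \cite[Lemma 6.4]{vdV} gives $Q^N_G\triangleleft Q^N$. The second assertion of Proposition~\ref{p:main}(c) shows that $\log(dQ^N_G/dQ^{\otimes N})$ is tight under $Q^{\otimes N}$. Hence
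\[
Q^{\otimes N}\triangleleft Q^N_G\triangleleft Q^N\triangleleft Q^{\otimes N},
\]
and the same holds for $Q'^N$.

In particular $Q^N\triangleleft Q'^N$, so Proposition~\ref{p:main}(c) for the second network remains valid in $Q^N$-probability. Thus
\[
\sqrt N(\Delta^i_t-\Delta'^i_t)=\theta_t(X^i)-\theta'_t(X^i)+o_*(1).
\]
The argument above now shows that $\Lambda'_N=\log(dQ^N/dQ'^N)$ converges in law under $Q^N$ to $\cN(s^2/2,s^2)$. The function $x\mapsto(1-e^{-x})_+$ is bounded and continuous, so
\[
\|Q^N-Q'^N\|_{\TV}=\E_{Q^N}\big(1-e^{-\Lambda'_N}\big)_+\longrightarrow\Phi(s/2)-\Phi(-s/2).\qedhere
\]
\end{proof}

\begin{remark}
Exact matching of moments gives a rate. Suppose that $|w|\le1$ and that its first $p\ge2$ moments are those of $\cN(0,\sigma^2/N)$. The proof of \eqref{e:cum1} uses only $|w|\le1$, and it gives $\langle w_j\rangle=\frac{\sigma^2}N\langle\beta_j\rangle+O_L(\E|w|^{p+1})$. By \eqref{e:keyG} and \eqref{e:resolvent}, $\Delta^i_t-\Delta^{G,i}_t=O_L(N\E|w|^{p+1})$. Hence
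\[
\Ent(Q^N\,|\,Q^N_G)\le C_p\,N^3\big(\E|w|^{p+1}\big)^2 .
\]
For symmetric weights $w=\pm\sigma/\sqrt N$, Pinsker's inequality yields $\|Q^N-Q^N_G\|_{\TV}=O(N^{-1/2})$.
\end{remark}

\section{Fluctuations of the empirical measure}\label{s:clt}

\subsection{Annealed fluctuations}

\begin{proof}[Proof of Theorem~\ref{t:clt}(i)]
We first work under (R), with $\eta^\cI_N(\varphi)=N^{-1/2}\sum_{i\in\cI}\varphi(X^i)$. Let $\Theta=\sum_kc_k\Theta_k$. We claim that, for every $\psi\in L^2_0(Q)$,
\begin{equation}\label{e:claim}
\eta^\cI_N(\psi-\cA\psi)\longrightarrow\cN\big(\E_Q[\psi\Theta],\E_Q[\psi^2]\big)\quad\text{in law under }Q^N .
\end{equation}
By Lemma~\ref{l:Q} and the martingale representation theorem,
\[
\psi(x)=\psi_0(x_0)+\int_0^T\zeta_t(x)\cdot dW_t(x),
\]
with $\psi_0$ centred and $\zeta$ predictable. The functions $\psi$ with bounded $\zeta$ are dense in $L^2_0(Q)$. Moreover, $\E_{\bar Q^N}\eta^\cI_N(\varphi)^2\le\E_Q\varphi^2$. By \eqref{e:contig}, $\eta^\cI_N(\varphi)$ is therefore small in $Q^N$-probability, uniformly in $N$, when $\E_Q\varphi^2$ is small. So it suffices to prove \eqref{e:claim} for bounded $\zeta$.

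Since $dW^i=d\widehat W^i+\Delta^idt$,
\begin{equation}\label{e:split}
\eta^\cI_N(\psi)=\frac1{\sqrt N}\sum_{i\in\cI}\Big(\psi_0(X^i_0)+\int_0^T\zeta_t(X^i)\cdot d\widehat W^i_t\Big)
+\frac1N\sum_{i\in\cI}\int_0^T\zeta_t(X^i)\cdot\sqrt N\Delta^i_t\,dt .
\end{equation}
In the first sum, the variables $\psi_0(X^i_0)$ are i.i.d. The stochastic integrals form a martingale with bounded bracket. This bracket tends in probability to $\E_Q\int_0^T|\zeta_t|^2dt$, by the law of large numbers and \eqref{e:contig}. The exponential martingale then shows that its characteristic function given $\cF_0$ converges in probability to the corresponding Gaussian one. Hence the first sum converges in law to $\cN(0,\E_Q[\psi^2])$.

Set $\omega(x,y)=\int_0^T\zeta_t(x)\cdot\alpha_t(x,y)\,dt$. By Proposition~\ref{p:main}(b), the second sum in \eqref{e:split} equals
\[
N^{-3/2}\sum_{i,j\in\cI,\ i\ne j}\omega(X^i,X^j)+\frac1N\sum_{i\in\cI}\int_0^T\zeta_t(X^i)\cdot\theta_t(X^i)\,dt,
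\]
up to a term that tends to $0$ in probability. The last average converges in probability to $\E_Q[\psi\Theta]$, by \eqref{e:theta} and It\^o's isometry.

The kernel $\omega$ is square integrable and centred in $y$. By Lemma~\ref{l:ops}, $\int\omega(x,y)Q(dx)=\cA\psi(y)$. So $\omega(x,y)-\cA\psi(y)$ is centred in each variable, and its sum over the pairs $i\ne j$ has second moment $O(N^2)$ under $\bar Q^N$. Since $|\cI|/N\to1$, it follows that
\[
N^{-3/2}\sum_{i,j\in\cI,\ i\ne j}\omega(X^i,X^j)-\eta^\cI_N(\cA\psi)\longrightarrow0
\]
in $\bar Q^N$-probability, and hence in $Q^N$-probability. This proves \eqref{e:claim}.

We now return to weights that satisfy (W). Let $\cI$ be the set of rows all of whose entries $w_{ij}$ lie in $[-1,1]$. Then
\[
\E[N-|\cI|]\le N^2\,\PP(|w|>1)=o(\sqrt N).
\]
There is thus a deterministic sequence $\varepsilon_N\to0$ such that $N-|\cI|\le\varepsilon_N\sqrt N$ with probability tending to $1$. Condition on $\cI$ and on the rows outside it. The remaining entries are i.i.d., with the law of $w$ given $|w|\le1$, and this law satisfies (W) with the same constants.

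Every deterministic sequence of such conditionings with $N-|\cI|\le\varepsilon_N\sqrt N$ satisfies (R). The convergence \eqref{e:claim} holds along every such sequence. It is therefore uniform over these conditionings, and it holds unconditionally.

Take $\psi=(\Id-\cA)^{-1}\varphi$. If $\varphi$ is bounded, then $|\eta_N(\varphi)-\eta^\cI_N(\varphi)|\le\varepsilon_N\sup|\varphi|$ with probability tending to $1$. Under (W+), $\eta_N=\eta^\cI_N$ with probability tending to $1$. In both cases (i) follows.
\end{proof}

\subsection{Quenched fluctuations}

\begin{proof}[Proof of Theorem~\ref{t:clt}(ii)]
Run $n$ copies of \eqref{e:net} with the same weights and with independent noises and initial conditions. Together they form a network of the same type with state space $\cD^n$, on which $f$ and $g$ act copy by copy. This network satisfies (A). Let $Q^{(n)}$ be its mean-field law and $\cA^{(n)}$ its response operator. In the representation $Z=B+\int G$ of Lemma~\ref{l:filter}, each of the $n$ components solves the mean-field equation of a single copy. By uniqueness, each marginal of $Q^{(n)}$ is $Q$.

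Let $\eta^a_N$ be the value of $\eta_N(\varphi)$ in copy $a$. Apply (i) to linear combinations of the functions $\varphi_a(x^1,\dots,x^n)=\varphi(x^a)$. It shows that $(\eta^1_N,\dots,\eta^n_N)$ converges in law to an exchangeable Gaussian vector. The case $n=1$ identifies its means as $\mathsf m$ and its variances as $\mathsf v$. The case $n=2$ identifies its off-diagonal covariances as
\begin{equation}\label{e:vprime}
\mathsf v'=\E_{Q^{(2)}}\Big[\big((\Id-\cA^{(2)})^{-1}\varphi_1\big)\,\big((\Id-\cA^{(2)})^{-1}\varphi_2\big)\Big].
\end{equation}
The covariance matrix is nonnegative for every $n$, which forces $0\le\mathsf v'\le\mathsf v$. The limit vector is therefore distributed as $n$ conditionally independent samples from the random measure $\pi=\cN(\mathsf m+\sqrt{\mathsf v'}\chi,\mathsf v-\mathsf v')$.

Let $\pi_N$ be the conditional law of $\eta_N(\varphi)$ given the weights. For bounded continuous $\Psi$ and every $n$,
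\[
\E\Big(\int\Psi\,d\pi_N\Big)^n=\E\prod_{a=1}^n\Psi(\eta^a_N)\longrightarrow\E\Big(\int\Psi\,d\pi\Big)^n .
\]
These variables are bounded, so $\int\Psi\,d\pi_N$ converges in law to $\int\Psi\,d\pi$ for every such $\Psi$. This is equivalent to the convergence in distribution of $\pi_N$ to $\pi$ \cite[Chapter 4]{Kal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Apply the two theorems and Remark~\ref{r:fixed}, noting that Gaussian weights have $c=0$. By Lemma~\ref{l:ops}, condition \eqref{e:cond} is equivalent to $s_3\,\E\xi^3=0$. This proves (i). As $\varphi$ ranges over the bounded centred functions, $\psi$ ranges over a dense subset of $L^2_0(Q)$. So all the means $\mathsf m$ vanish if and only if $\E\xi^3\,\Theta_3=0$, which proves (ii).
\end{proof}

\section{The special case $f=1$}\label{s:f1}

Take $\ell=1$, $f=1$ and $w=\xi/\sqrt N$. The neurons are then independent under $Q^N$, and
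\[
Z^i_T=T\sum_jw_{ij}+B^i_T .
\]
Here $K=\sigma^2$ and $S_T1=(1+\sigma^2T)^{-1}$. Consequently
\[
b_T(x,y)=\frac{Z_T(x)}{1+\sigma^2T},\qquad\cA=0,\qquad s_k^2=\frac1{k!}\Big(\frac T{1+\sigma^2T}\Big)^k .
\]
Let $\Psi$ be smooth and bounded with bounded derivatives, and let $\varphi=\Psi(Z_T)-\E_Q\Psi(Z_T)$. Gaussian integration by parts gives $\mathsf m=\frac16\,T^3\,\E\xi^3\;\E_Q\Psi'''(Z_T)$. This is the first term of the classical Edgeworth expansion.

The same model shows that the moment exponents in Corollary~\ref{c:main} are optimal.

\begin{proposition}\label{p:sharp}
Let $f=1$. Let $\xi$ be symmetric with variance $\sigma^2$ and $\PP(|\xi|>x)\asymp x^{-a}$ as $x\to\infty$, where $a>2$.
\begin{enumerate}
\item[(i)] If $a<4$, then $\|Q^N-Q^N_G\|_{\TV}\to1$.
\item[(ii)] If $a<3$ and $\varphi=\cos Z_T-\E_Q\cos Z_T$, then $\eta_N(\varphi)\to+\infty$ in probability.
\end{enumerate}
\end{proposition}

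\begin{proof}
(i) Choose $\delta>0$ with $a(\frac12+\delta)<2$. L\'evy's inequality for independent symmetric summands gives
\[
Q^N\big(|Z^i_T|>TN^\delta\big)\ge\tfrac12\,\PP\big(\max_j|w_{ij}|>N^\delta\big)\ge C^{-1}N^{1-a(1/2+\delta)} .
\]
The right side multiplied by $N$ tends to infinity. By independence, the event $\{\max_i|Z^i_T|>TN^\delta\}$ has $Q^N$-probability tending to $1$. Its $Q^N_G$-probability tends to $0$, since under $Q^N_G$ the $Z^i_T$ are Gaussian with a fixed law.

(ii) The function $\cos x-1+x^2/2$ is nonnegative, and it is bounded below by a positive constant on $|x|\ge1$. Hence
\[
\E\cos(Tw)\ge1-\frac{\sigma^2T^2}{2N}+C^{-1}N^{-a/2}.
\]
For large $N$ it follows that
\[
\E_{Q^N}\cos Z^i_T=e^{-T/2}\big(\E\cos(Tw)\big)^N\ge\E_Q\cos Z_T+C^{-1}N^{1-a/2}.
\]
So $\eta_N(\varphi)$ has mean at least $C^{-1}N^{(3-a)/2}$, while its variance is at most $1$.
\end{proof}

\end{document}
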